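# SHARP THRESHOLDS FOR SIMULATED ANNEALING WITH AND WITHOUT AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much simulated annealing gains from averaging past observations when the number $m$ of feasible solutions is large. We assume uniformly generated candidates, normal noise with a common variance, a cooling schedule $T_n\sim C/\log n$, and an objective function that is flat apart from boundedly many better solutions, the best of height $\Delta$. With or without averaging, the solution with the highest sample mean changes from wrong to asymptotically optimal at $\tau m\log m$ iterations. We find both constants $\tau$ and show that averaging always gives the smaller one. Without averaging, $\tau$ grows linearly with the noise variance. With averaging and $C\le\Delta$, it equals one for every fixed variance.

## 1 INTRODUCTION

We study the problem

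$$\max_{\theta\in\Theta} f(\theta), \tag{1}$$

where $\Theta$ has $m$ elements and $f$ can be observed only with noise. Our interest is in the effort that simulated annealing (SA) needs to solve (1) when $m$ is large and almost all solutions are poor.

Hajek (1988) characterized the convergent cooling schedules in the absence of noise. Convergence with noise was established by Gelfand and Mitter (1989), Fox and Heine (1995), Gutjahr and Pflug (1996), and Alrefaei and Andradóttir (1999). Prudius and Andradóttir (2005) proposed two variants that follow Andradóttir (1999) in reporting the solution with the highest sample mean. The first compares the current and candidate solutions using fresh observations, and the second uses the averages of all their observations. They tested both on two small hills in a large flat valley, and the versions that draw candidates from the whole feasible region performed best. Prudius and Andradóttir (2012) extended the convergence theory and gave numerical evidence in favor of averaging.

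Convergence results cannot separate these two global versions, because both sample every solution infinitely often under any cooling schedule. We therefore keep the hills bounded, enlarge the valley, and ask what averaging saves. For normal noise and logarithmic cooling, we show that each algorithm has a sharp threshold at a constant multiple of $m\log m$ iterations, and we compute the constants. With averaging, the constant has a phase transition in the cooling parameter. On the cold side of the transition, the threshold is the coupon collector time $m\log m$, and the noise has no first-order effect. We also show that, for a given depth, a flat valley is the worst case for the algorithm with averaging.

The closest quantitative results on noisy SA that we know of are upper bounds. Bouttier and Gavra (2019) obtain convergence rates with growing sample sizes, Shah (2020) bounds the regret of SA with running averages and added exploration, and Nguyen et al. (2020) bound the sample complexity for nearly convex functions on graphs. We know of no earlier matching upper and lower bounds in $m$ for either algorithm, and of no earlier proof that averaging reduces the required effort.

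The limit $m\to\infty$ is familiar in ranking and selection. There, several standard allocation rules need at least order $m\log m$ observations (Hong, Jiang, and Zhong 2022), while elimination and greedy procedures need only order $m$ for a fixed success probability (Even-Dar, Mannor, and Mansour 2006; Li, Fan, and Hong 2023). Thus our results describe SA, and do not say that it is an optimal selection procedure. Like Li, Fan, and Hong (2023), we draw the running mean of each solution in advance and study its boundary crossings. Unlike their greedy procedure, SA can abandon a solution that has the highest sample mean, and our main task is to determine how often this happens.

Sections 2 and 3 state the results without and with averaging. Section 4 evaluates the thresholds numerically, and Section 5 concludes. The theorems are proved in the appendices.

## 2 SIMULATED ANNEALING WITHOUT AVERAGING

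This section describes the setting and gives the threshold of the first algorithm. We consider one problem for each large $m$. The constants $\Delta,\sigma,C\in(0,\infty)$, the positive integers $g$ and $K$, and the cooling schedule do not depend on $m$.

**Assumption 1** *The set $\Theta$ is the disjoint union of the hills $H$ and the valley $V$, where $|H|\le g$. We have $f\le0$ on $V$, $f\ge0$ on $H$, and $\max f=\Delta$.*

**Assumption 2** *All observations are independent, and those at $\theta$ are normal with mean $f(\theta)$ and variance $\sigma^2$.*

**Assumption 3** *The temperatures $T_i$ are positive and nonincreasing, and $T_i\log i\to C$.*

The valley is *flat* if $f=0$ on $V$. The following method is Global Algorithm 1 of Prudius and Andradóttir (2005).

### Algorithm 1

**Step 0:** Take any $\theta_0\in\Theta$ and put $i=0$.

**Step 1:** Draw the candidate $\theta_i'$ uniformly from $\Theta\setminus\{\theta_i\}$.

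**Step 2:** Take $K$ new observations at each of $\theta_i$ and $\theta_i'$. Let $u_i$ and $v_i$ be the respective means of these new observations.

**Step 3:** With probability $\exp(-[u_i-v_i]^+/T_i)$, put $\theta_{i+1}=\theta_i'$. Otherwise put $\theta_{i+1}=\theta_i$.

**Step 4:** Increase $i$ by one. Let $\theta_i^*$ be a solution with the highest mean of all its observations so far, an empty mean being $-\infty$. Return to Step 1.

For $\tau>0$, let $n=\lfloor\tau m\log m\rfloor$. An algorithm *succeeds at $\tau$* if $f(\theta_n^*)\to\Delta$ in probability as $m\to\infty$. If the hill values do not depend on $m$, this means that $\theta_n^*$ is optimal with probability tending to one. The algorithm *fails at $\tau$* if $\mathbb P(\theta_n^*\in V)\to1$. It has *threshold* $\tau^*$ if it succeeds at every $\tau>\tau^*$ and fails at every $\tau<\tau^*$.

Let $\Phi$ be the standard normal distribution function, and define the signal-to-noise ratio

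$$\gamma=2K\Delta^2/\sigma^2 .$$

**Theorem 1** *Under Assumptions 1 through 3, if the valley is flat, then Algorithm 1 has threshold*

$$\tau_1=1+\min_{0<s<1}\frac{\Phi(-s\sqrt\gamma)}{e^{\gamma s(1-s)}-1}. \tag{2}$$

The cooling constant does not appear in (2). As $\gamma\to0$, the numerator tends to $1/2$ uniformly in $s$, and the denominator has maximum $e^{\gamma/4}-1$. Hence $\tau_1\sim2/\gamma$. For comparison, dividing the same $2Kn$ observations equally among the solutions has threshold $2/\gamma$, because the maximum of $m$ independent standard normal variables is asymptotic to $\sqrt{2\log m}$. On very noisy problems, Algorithm 1 therefore gains nothing to first order over equal allocation.

## 3 SIMULATED ANNEALING WITH AVERAGING

We now turn to Global Algorithm 2 of Prudius and Andradóttir (2005), with a constant sample size as in their experiment.

### Algorithm 2

**Steps 0, 1, 3, and 4:** As in Algorithm 1.

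**Step 2:** Take $K$ new observations at each of $\theta_i$ and $\theta_i'$. Let $u_i$ and $v_i$ be the respective means of all observations taken so far at these two solutions.

**Theorem 2** *Under Assumptions 1 through 3, if the valley is flat, then Algorithm 2 has threshold*

$$\tau_2=\max\left\{1,\ \frac{1-\Delta/C}{1-e^{-\gamma}}\right\}. \tag{3}$$

Here is an informal explanation. With averaging, an overestimated solution is accepted when it is proposed, and it is then sampled until its error disappears. A valley solution with $k$ batches of observations must therefore climb from level $0$ to level $\Delta$ in essentially one visit. This has probability about $e^{-\gamma k}$, which becomes $m^{-\tau(1-e^{-\gamma})}$ after averaging over a Poisson number $k$ of proposals. To mislead the estimator, the solution must then be abandoned by a downhill move, which has probability about $m^{-\Delta/C}$. Multiplying by the number of solutions gives the second term in (3). The first term comes from errors that are made early and never revisited.

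For a valley that need not be flat, define

$$Z=\sum_{\theta\in\Theta}m^{(f(\theta)-\Delta)/C},\qquad z=\limsup_{m\to\infty}\frac{\log Z}{\log m}.$$

Thus $1/Z$ is the Gibbs probability of an optimal solution at temperature $C/\log m$.

**Theorem 3** *Let Assumptions 1 through 3 hold.*

*(a) Algorithm 2 succeeds at every $\tau>\max\{1,\,z/(1-e^{-\gamma})\}$.*

*(b) If $f$ is bounded below uniformly in $m$, then Algorithm 2 fails at every $\tau<1$.*

Since $1\le Z\le g+m^{1-\Delta/C}$, we have $z\le[1-\Delta/C]^+$, with equality for a flat valley. Hence Algorithm 2 succeeds at every $\tau>\tau_2$ on all problems satisfying the assumptions, and flat valleys are least favorable.

**Corollary 1** *The constants in (2) and (3) have the following properties.*

*(a) $\tau_2<\tau_1$ for all values of the parameters.*

*(b) $\tau_2=1$ if and only if $C\le\Delta e^{\gamma}$.*

*(c) As $\gamma\to0$ with $\Delta/C$ fixed, $\tau_2/\tau_1\to[1-\Delta/C]^+/2$.*

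**Proof.** Parts (b) and (c) follow from (3) and $\tau_1\sim2/\gamma$. For (a), let $X$ be standard normal. The Cauchy–Schwarz inequality gives

$$\tfrac12=\mathbb E\big[e^{xX-x^2/2};X>x\big]\le\big(e^{x^2}\Phi(-x)\big)^{1/2},$$

so $\Phi(-x)\ge e^{-x^2}/4$. The reciprocal of the fraction in (2) is therefore at most

$$4\big(e^{\gamma s}-e^{\gamma s^2}\big)=\sum_{k\ge1}4s^k(1-s^k)\frac{\gamma^k}{k!}<e^\gamma-1 .$$

The minimum in (2) is attained, so $\tau_1>1/(1-e^{-\gamma})\ge\tau_2$. ∎

These results bear on the choice of $C$. For a flat valley and $T_i=C/\log(i+10)$, the sufficient condition for convergence of Algorithm 2 in Prudius and Andradóttir (2005) reads $C\ge2\Delta$. With $C=2\Delta$, the threshold exceeds one exactly when $\gamma<\log2$, and averaging saves a factor that tends to four as the noise grows. Any $C\le\Delta$ gives threshold one at every noise level, so that the saving is unbounded. With global candidates, this colder choice does not affect almost sure convergence for fixed $m$.

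## 4 A NUMERICAL EXAMPLE

Table 1 evaluates formulas (2) and (3). The entries are not simulation estimates.

Table 1: Thresholds for a Flat Valley

| $\gamma$ | $\tau_1$ | $\tau_2$, $C=10\Delta$ | $\tau_2$, $C=2\Delta$ | $\tau_2$, $C\le\Delta$ |
|---|---|---|---|---|
| 1 | 2.0 | 1.4 | 1 | 1 |
| 0.25 | 7.1 | 4.1 | 2.3 | 1 |
| 0.04 | 46.7 | 23.0 | 12.8 | 1 |

The example of Prudius and Andradóttir (2005) has $\Delta=6.96$ and $\sigma^2=50$. Their Global Algorithm 2 uses $K=2$ and $C=14$, so that $\gamma\approx3.9$ and $\tau_2=1$. If the valley is enlarged, its threshold is thus $4m\log m$ observations. This would remain true for all variances up to about $280$, and for every variance if $C$ were at most $6.96$. These are limiting statements, and we make no claim about their accuracy at the original size $m=2500$.

## 5 CONCLUSION

For uniform candidates, normal noise, logarithmic cooling, and bounded hills in a large flat valley, we have found the first-order effort required by SA with and without averaging. Averaging strictly reduces this effort, and together with fast enough cooling it removes the dependence on the noise. Our results do not cover local neighborhoods or adaptive sample sizes, and they do not determine the width of the transition.

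## APPENDIX A: PRELIMINARIES

We regard the mean of a batch as one observation and rescale $f$ and the temperatures. Thus $K=\sigma=1$ and $\gamma=2\Delta^2$. Put

$$\ell=\log m,\qquad M=m-1,\qquad \rho=1-1/M .$$

Inequalities are asserted for large $m$, and "whp" means with probability tending to one.

The *estimate* of a solution is the mean of all its observations so far. In iteration $i$, the *pool* is $\Theta\setminus\{\theta_i\}$. Of $\theta_i$ and $\theta_i'$, the one that becomes $\theta_{i+1}$ *wins* and the other *loses*. Let $w_i$ be the loser's estimate at the end of the iteration.

Each solution $x$ has an infinite sequence of observations, drawn in advance and used in order. Its running means are $\bar X_x(k)$, with $\bar X_x(0)=-\infty$. Independently, let $\xi_0,\xi_1,\dots$ be independent uniform labels in $\Theta$. The candidate is $\xi_i$, unless $\xi_i=\theta_i$, in which case it is *redrawn* uniformly from the pool. The expected number of redraws before time $n$ is $O(\ell)$. We say that $x$ is *hit* when $\xi_i=x$. Every hit gives $x$ an observation. Let $\mathcal F_i$ be the history before iteration $i$, including past labels but not unused observations.

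The number of hits of each hill solution tends to infinity in probability. By the strong law, the errors of all hill estimates at time $n$ tend to zero in probability. Consequently, an algorithm succeeds if $\mathbb P(\theta_n^*\in V)\to0$. It fails if, for some fixed $\varepsilon>0$, whp some estimate at time $n$ exceeds $\Delta+\varepsilon$.

The first lemma is standard (Freedman 1973).

**Lemma 1** *For a finite adapted sequence of events, let $N$ be the number that occur, and let $P$ be the sum of their conditional probabilities given the past. For $\mu>0$ and $R>\mu$,*

$$\mathbb P(N\ge R,\ P\le\mu)\le(e\mu/R)^R,\qquad \mathbb P(N\le\mu/2,\ P\ge\mu)\le e^{-\mu/8}.$$

**Proof.** Successive conditioning gives $\mathbb E\exp\{\lambda N-(e^\lambda-1)P\}\le1$. Take $\lambda=\log(R/\mu)$ and $\lambda=-1$. ∎

**Lemma 2** *If, for some $\varepsilon>0$, the sum $\sum_{i<n}\rho^{n-1-i}\mathbf 1\{w_i>\Delta+\varepsilon\}$ tends to infinity in probability, then the algorithm fails.*

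**Proof.** Let $N_i$ count the pool solutions that enter iteration $i$ with an estimate above $\Delta+\varepsilon$. Then $N_0=0$ and $N_{i+1}=N_i-d_i+a_i$, where $a_i=\mathbf 1\{w_i>\Delta+\varepsilon\}$ and $d_i$ is conditionally Bernoulli with mean $N_i/M$. Put $q_i=1-\rho^{n-i}/2$, so that $q_i=q_{i+1}+(1-q_{i+1})/M$. Bernoulli's inequality gives

$$\mathbb E\big[q_{i+1}^{N_i-d_i}\mid\mathcal F_i\big]=q_{i+1}^{N_i}\Big(1+N_i\frac{1-q_{i+1}}{Mq_{i+1}}\Big)\le q_i^{N_i}.$$

Thus $q_i^{N_i}\prod_{j<i}q_{j+1}^{-a_j}$ is a supermartingale starting at one. On $\{N_n=0\}$, its final value is at least $\exp(\frac12\sum_{j<n}\rho^{n-1-j}a_j)$. Hence $\mathbb P(N_n=0)\to0$. ∎

**Lemma 3** *Let the labels be independent and uniform on $\Theta$, or independent and uniform on $V$. Let $I_0,\dots,I_d$ be a fixed number of disjoint deterministic sets of iterations with $|I_j|\sim t_jm\ell$, where $t_j>0$, and let $\kappa_j\ge0$. Mark the elements of $V$ independently of each other and of the labels, with a common probability of at least $m^{-a-o(1)}$. If*

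$$0<\zeta<1-a-\sum_j\big[t_j-\kappa_j+\kappa_j\log(\kappa_j/t_j)\big],$$

*then whp at least $m^\zeta$ marked elements occur exactly $\lfloor\kappa_j\ell\rfloor$ times as a label in $I_j$ for every $j$.*

**Proof.** Let $m'=m-O(1)$ be the number of possible labels, and put $L=|I_j|$ and $k=\lfloor\kappa_j\ell\rfloor$. For $r=1,2$, the probability that $r$ given elements each occur $k$ times in $I_j$ is

$$\frac{L!}{(k!)^r(L-rk)!}\,(m')^{-rk}\Big(1-\frac r{m'}\Big)^{L-rk}\sim\Big(e^{-L/m'}\frac{(L/m')^k}{k!}\Big)^r .$$

By Stirling's formula, the number of elements in question has mean at least $2m^\zeta$. Its second moment is asymptotic to its squared mean, so Chebyshev's inequality applies. ∎

## APPENDIX B: PROOF OF THEOREM 1

An *episode* consists of a solution's observations from an iteration in which it is the candidate through the first iteration that it loses. For a level $b>0$, the *score* of the episode is the sum of $X-b$ over its observations $X$.

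At zero temperature and without hills, the score is distributed as $Y=\sum_{j\le\nu}(X_j-b)$. Here all $X_j,X_j'$ are independent and standard normal, and $\nu$ is the first $j$ with $X_j<X_j'$. Put $\varphi=e^{\lambda^2/2-\lambda b}$ and $q=\Phi(-\lambda/\sqrt2)$. Then $\mathbb E[e^{\lambda(X_1-b)};X_1<X_1']=\varphi q$, and therefore

$$G_b(\lambda):=\mathbb Ee^{\lambda Y}=\frac{\varphi q}{1-\varphi(1-q)} .$$

This function is finite on a neighborhood of $[0,2b]$, is strictly convex, and equals one at $0$ and $2b$. Its minimum $\mu(b)<1$ is continuous in $b$. Since $1/(1-G_b)=1+q/(\varphi^{-1}-1)$, the substitution $\lambda=2\Delta s$ shows that $\tau_1=1/(1-\mu(\Delta))$.

**Success for $\tau>\tau_1$.** Choose $b\in(0,\Delta)$, $\lambda\in(0,2b)$, and $r\in(G_b(\lambda),1)$ with $\tau(1-r)>1$. Then $r_0:=\varphi(1-q)r+\varphi q<r$. Fix $x\in V$, let $S_i$ be the sum of $X-b$ over its observations before iteration $i$, and put

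$$W_i=e^{\lambda S_i}\,r^{\mathbf 1\{\theta_i=x\}} .$$

Suppose that $x$ takes part in iteration $i$, with new observation $X$. Against a valley solution, the conditional mean of $e^{\lambda(X-b)}r^{\mathbf 1\{x\text{ wins}\}}$ tends to $r_0$ as $T_i\to0$, whether $x$ is the current solution or the candidate. Against a hill solution, it is at most one. For $i\ge m$, it follows that

$$\frac{\mathbb E[W_{i+1}\mid\mathcal F_i]}{W_i}\le\begin{cases}1-(1-r)/M,&\theta_i\in V,\\ 1,&\theta_i\in H.\end{cases}$$

When $\theta_i=x$, we have used that the ratio is at most $(r_0+o(1))/r$. Also, $\mathbb EW_m\le\mathbb Ee^{\lambda S_m}\le1$.

A current hill solution loses with probability at least $\Phi(-\Delta/\sqrt2)$, and the expected number of hill candidates is $O(\ell)$. Hence whp at most $m$ iterations have $\theta_i\in H$. By the supermartingale inequality above, the probability that this holds and $S_n\ge0$ is at most

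$$r^{-1}\big(1-(1-r)/M\big)^{n-2m}=o(1/m).$$

Thus whp all valley estimates are below $b$, and the algorithm succeeds.

**Failure for $\tau<\tau_1$.** Choose $b>\Delta$ with $\tau(1-\mu(b))<1$. For $\lambda$ slightly above the minimizer of $G_b$, we have $G_b'(\lambda)>0$ and $\tau[1-G_b(\lambda)+\lambda G_b'(\lambda)]<1$. The law of $Y$ has full support and no atoms. We can therefore choose $y_1<\dots<y_{d+1}$ such that the positive numbers $p_j=\mathbb P(y_j<Y\le y_{j+1})$ satisfy

$$\sum_{j=1}^dp_jy_je^{\lambda y_j}>0,\qquad \tau\Big[1-\sum_{j=1}^dp_je^{\lambda y_j}(1-\lambda y_j)\Big]<1. \tag{4}$$

Let $p_0=1-\sum_{j\ge1}p_j>0$.

Because the valley is flat, we may first generate the entire process without naming the valley solutions. We then name the valley candidates using independent uniform labels in $V$, redrawing whenever the label is the current solution. Let $Y_i$ be the score of the episode that starts in iteration $i$. For $j\ge1$, let $I_j$ consist of the $i<n$ with $\theta_i'\in V$ and $y_j<Y_i\le y_{j+1}$. Let $I_0$ contain the other $i<n$. These sets are independent of the labels.

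We claim that $|I_j|/n\to p_j$ in probability. Let $\tilde Y_i$ be the score computed from the same noise variables with $f\equiv0$ and zero temperature. The sequence $(\tilde Y_i)$ is stationary and ergodic, and its terms have the law of $Y$. Fix $k$. We have $\theta_i'\in V$ and $Y_i=\tilde Y_i$ unless the idealized episode is longer than $k$, or one of iterations $i,\dots,i+k-1$ involves a hill solution or accepts a lower observation. The expected fraction of such $i$ is at most $2^{-k}+o(1)$. The claim now follows from the ergodic theorem.

Apply Lemma 3 conditionally on the unnamed process, with $a=0$, $t_j=\tau p_j$, $\kappa_0=0$, and $\kappa_j=\tau p_je^{\lambda y_j}$ for $j\ge1$. By (4), there is a $\zeta>0$ such that whp at least $m^\zeta$ solutions have the prescribed label counts. Discard $\theta_0$, $\theta_n$, and both solutions involved in each redraw. This removes $O(\ell)$ solutions in expectation. Each remaining solution has total score at least $\sum_{j\ge1}\lfloor\kappa_j\ell\rfloor y_j>0$, and hence an estimate above $b$. The algorithm fails. ∎

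## APPENDIX C: PROOF OF THEOREM 3

### C.1 Settled Solutions

By passing to subsequences, we may assume that $\log Z/\ell\to z$. Fix a small $\varepsilon>0$. Constants, including those in $O(\cdot)$, may depend on $\varepsilon$. The symbol $\eta$ denotes positive numbers that do not depend on $m$, tend to zero with $\varepsilon$, and may change from line to line.

Put $i_0=\lfloor\varepsilon m\ell\rfloor$ and $b=\Delta-\varepsilon$. Iterations $i_0,\dots,n-1$ are *late*. We divide them into $O(\ell)$ *blocks* of at most $m$ consecutive iterations. Uniformly over late iterations, $1/T_i\sim\ell/C$. In Algorithm 2 we always have $w_i\le u_i$, since the candidate can lose only if $v_i<u_i$.

Call $x$ *settled* if it has at least $\varepsilon\ell/2$ hits before $i_0$ and $|\bar X_x(k)-f(x)|\le\varepsilon$ for all $k\ge\varepsilon\ell/2$. By Chernoff bounds, $x$ is unsettled with probability at most $m^{-2c}$ for some $c>0$. For a large constant $A$, Markov's inequality and a union bound show that the following statements hold whp:

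- All hill solutions are settled, and at most $m^{1-c}$ solutions are unsettled.
- Settled solutions contribute at least half of the sum $Z$.
- For all $x$ and all $k\ge A\ell$, we have $|\bar X_x(k)-f(x)|\le\varepsilon$.

Denote this event by $\Omega_0$. A late iteration is *suspect* if $\theta_i$ is unsettled and enters it with fewer than $A\ell$ observations. On $\Omega_0$, there are $O(\ell m^{1-c})$ suspect iterations. In all other late iterations, both the old and the updated estimate of $\theta_i$ are within $\varepsilon$ of $f(\theta_i)$.

We use two further filtrations. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $u_i$, and let $\mathcal H_i$ be generated by $\mathcal F_i$ and all the observation sequences. Given either one, the label is uniform on $\Theta$ and the candidate is uniform on the pool. Note that $\Omega_0\in\mathcal H_{i_0}$.

### C.2 The Chance of Leaving a High Estimate Behind

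Put $\beta=1/T_{i_0}$, and define

$$\psi(v)=\min\{1,e^{\beta(v-b)}\},\qquad h_i=\mathbb E[\psi(w_i)\mid\mathcal G_i].$$

Then $\mathbb P(w_i\ge b\mid\mathcal G_i)\le h_i$.

**Lemma 4** *Whp, every late $i$ satisfies $h_i\le m^{\eta-1}\Lambda_i$, where $\Lambda_i=Z+me^{-i/m}$.*

**Proof.** Let $\Psi_i$ be the sum of $\psi$ over the pool estimates at the start of iteration $i$. Then

$$\mathbb E[\Psi_{i+1}\mid\mathcal G_i]=\rho\Psi_i+h_i. \tag{5}$$

Put $Z'=\sum_x\psi(f(x))$. The terms with $f(x)<\Delta-3C$ sum to at most one, and each other term is at most $m^\eta$ times the corresponding term of $Z$. Hence $Z'\le m^\eta Z$.

Let $P_i$ count the solutions with fewer than $\varepsilon\ell$ hits before $i$. This number is nonincreasing in $i$, and

$$\mathbb EP_i\le m\,\varepsilon^{-\varepsilon\ell}e^{-(1-\varepsilon)i/m}\le m^{1+\eta}e^{-i/m}. \tag{6}$$

We bound $h_i$ in two ways. First, $\psi(u)\le e^{\beta(u-v)}\psi(v)$ for $u\ge v$, and $\beta\le1/T_i$. Therefore the conditional mean of $\psi(w_i)$, given also the candidate and $v_i$, is at most $2\psi(v_i)$. Suppose the candidate $x$ has at least $\varepsilon\ell$ previous observations, old estimate $v$, and new observation $X$. Then

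$$v_i\le\max\{v,f(x)\}+[X-f(x)]^+/(\varepsilon\ell).$$

As $\beta/\ell$ is bounded, the conditional mean of $\psi(v_i)$ is at most a constant times $\psi(v)+\psi(f(x))$. For other candidates we use $\psi\le1$. Thus, for a constant $B$,

$$h_i\le B(\Psi_i+Z'+P_i)/M. \tag{7}$$

Second, call $i$ *regular* if $u_i\le f(\theta_i)+\varepsilon$. This is a $\mathcal G_i$-measurable condition. It implies that $\psi(u_i)\le e^{\beta\varepsilon}\psi(f(\theta_i))$ and $u_i\le b+2\varepsilon$. If $v_i<u_i$, we then have

$$\psi(v_i)\le e^{2\beta\varepsilon}\psi(u_i)\,e^{-\beta(u_i-v_i)} .$$

When $u_i-v_i>3C$, the right side is at most $m^{-2}$. Otherwise its last factor is at most $m^{o(1)}$ times the acceptance probability. Writing $\alpha_i=\mathbb P(\theta_i\text{ loses}\mid\mathcal G_i)$, we obtain for regular $i$

$$h_i\le m^\eta\psi(f(\theta_i))\,\alpha_i+m^{-2}. \tag{8}$$

The number of times that $x$ loses as the current solution is at most one more than the number of times that it is the candidate. Hence

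$$\sum_{i<n}\mathbb E\big[\psi(f(\theta_i))\alpha_i\big]\le Z'(1+n/M). \tag{9}$$

Let $J_i$ count the iterations in $[i_0,i)$ that are not regular, and put $\tilde\Psi_i=(1+2B/M)^{-J_i}\Psi_i$. In (5), use (8) for regular iterations and (7) for the others. This gives

$$\mathbb E[\tilde\Psi_{i+1}\mid\mathcal G_i]\le\rho\tilde\Psi_i+s_i,\qquad s_i=\frac{B(Z'+P_i)}M+m^\eta\psi(f(\theta_i))\alpha_i+m^{-2}.$$

Iterating from $\tilde\Psi_{i_0}\le m$, and using (6), (9), and $\rho\le e^{-1/m}$, we get $\mathbb E\tilde\Psi_j\le m^\eta\Lambda_j$ for every late $j$. The same estimates bound the sum of $\mathbb Es_i$ over a block starting at $j$ by $m^\eta\Lambda_j$. Stopping when $\tilde\Psi_i$ first exceeds $y$ in this block yields

$$y\,\mathbb P\Big(\max_{\text{block}}\tilde\Psi_i>y\Big)\le2m^\eta\Lambda_j .$$

Take $y=m^{\eta+\varepsilon}\Lambda_j$, bound $P_j$ in the same way by (6) and Markov's inequality, and sum over the blocks. Within a block, $\Lambda_i$ varies by a factor of at most $e$. On $\Omega_0$ we have $J_n\le m$, so that $\Psi_i\le e^{4B}\tilde\Psi_i$. The lemma now follows from (7). ∎

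### C.3 The Frequency of Overestimated Current Solutions

**Lemma 5** *Suppose that $z>0$ and $\varepsilon$ is small enough. There is a constant integer $R$ such that whp the following hold for every $x\in V$.*

*(a) There are at most $R$ late iterations that $x$ enters with an estimate above $2\varepsilon$ and in which it is hit or is the candidate.*

*(b) If the valley is flat, then $x$ wins at most $R$ late iterations with an updated estimate below $-2\varepsilon$.*

**Proof.** We condition on $\mathcal H_i$ and work on $\Omega_0$. In a late iteration, a current hill solution loses with probability at least

$$\frac1M\sum_{x\ne\theta_i,\ x\text{ settled}}e^{-(\Delta-f(x)+2\varepsilon)/T_i}\ \ge\ m^{-1-2\varepsilon/C-o(1)}(Z/2-2)\ \ge\ m^{z/2-1}.$$

Here we dropped the solutions with $f(x)<\Delta-2C$, which contribute at most one to $Z$. The expected number of such losses is at most $1+gn/M$. Hence the number of late iterations with $\theta_i\in H$ has expectation $O(\ell m^{1-z/2})$ on $\Omega_0$.

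Call a late iteration *exceptional* if it is suspect or if $\theta_i\in H$. Whp there are at most $m^{1-c_1}$ exceptional iterations, for some $c_1>0$. In every other late iteration $u_i\le\varepsilon$, and also $u_i\ge-\varepsilon$ if the valley is flat.

Fix $x\in V$ and consider the following events in late iterations. We include the last two only for a flat valley.

1. The iteration is exceptional, and $x$ is hit or is the candidate. This has conditional probability at most $2/M$ in each exceptional iteration.
2. We have $\theta_i=x$ and $u_i>2\varepsilon$, and $x$ loses. This is possible in at most $A\ell$ iterations. A settled valley candidate has $v_i\le\varepsilon$, so the conditional probability is at most $(g+m^{1-c})/M+e^{-\varepsilon/T_i}$.
3. We have $\theta_i=x$ and $u_i<-2\varepsilon$, and $x$ wins. This is possible in at most $A\ell$ iterations. It requires an unsettled candidate, so the conditional probability is at most $m^{1-c}/M$.
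4. The iteration is not exceptional, $x$ is the candidate, $v_i<-2\varepsilon$, and $x$ wins. This has conditional probability at most $e^{-\varepsilon/T_i}/M$.

On an event that holds whp and does not depend on $x$, these conditional probabilities sum to at most $m^{-c_2}$, where $c_2>0$. Fix an integer $R_0>2/c_2$. By Lemma 1 and a union bound, whp every $x$ has fewer than $R_0$ iterations in which one of the events occurs.

Each iteration counted in (b) produces event 1, 3, or 4. Now let $i$ be counted in (a). If $x=\theta_i$, then $i$ is suspect and event 1 occurs. Otherwise $x$ is the candidate, and it lost the last iteration $j<i$ in which it took part, with $u_j\ge w_j>2\varepsilon$. If $j$ is late, then event 1 or 2 occurred at $j$. Different $i$ give different $j$, and at most one such $j$ is not late. Thus $R=2R_0$ suffices. ∎

Let $F_i=\{\theta_i\in V,\ u_i\ge b\}$. Put $\chi=1-e^{-\gamma}$ if $z>0$, and $\chi=1-e^{-\gamma/4}$ if $z=0$.

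**Lemma 6** *Whp, in every block the number of iterations $i$ for which $F_i$ occurs is at most $m^{1+\eta}e^{-\chi j/m}$, where $j$ is the first iteration of the block.*

**Proof.** Fix a block and $x\in V$. The number $N$ of hits of $x$ in $[i_0,j)$ is binomial with parameters $j-i_0$ and $1/m$, and is independent of the observation sequence of $x$. Suppose that $F_i$ occurs in the block with $\theta_i=x$, and let $k'$ be the number of observations in $u_i$. Then $k'>N$ and $\bar X_x(k')\ge b$. Given $N$, the probability that such an index $k'$ exists is $O(e^{-Nb^2/2})$. We use this bound when $z=0$.

When $z>0$, let $k\ge0$ be the last index before $k'$ with $\bar X_x(k)\le2\varepsilon$. On the event in Lemma 5(a), $x$ enters at least $N-R$ of its $N$ hits with an estimate of at most $2\varepsilon$. Its observation counts on entering these hits are distinct and at most $k$. Thus $k\ge N-R-1$. Moreover, the sum of $X-b$ over observations $k+1,\dots,k'$ is at least $(b-2\varepsilon)k$.

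Since $\mathbb Ee^{2b(X-b)}\le1$, the maximal inequality for nonnegative supermartingales shows that, for fixed $k$, such a $k'$ exists with probability at most $e^{-2b(b-2\varepsilon)k}$. Summing over $k\ge N-R-1$ gives $O(e^{-2b(b-2\varepsilon)N})$.

In both cases we have found a necessary condition on $N$ and the observation sequence. Its probability given $N$ is $O(e^{-\gamma'N})$, where $1-e^{-\gamma'}\to\chi$ as $\varepsilon\to0$. Furthermore,

$$\mathbb Ee^{-\gamma'N}\le\exp\{-(1-e^{-\gamma'})(j-i_0)/m\}\le m^\eta e^{-\chi j/m}.$$

On $\Omega_0$, each $x$ accounts for at most $A\ell$ of the events $F_i$. Markov's inequality and a union bound over the blocks complete the proof. ∎

### C.4 Proof of Part (a)

The hypothesis gives $\tau>1$ and $\tau\chi>z$. Suppose that $\Omega_0$ holds and $\theta_n^*=x\in V$. Then the estimate of $x$ is at least $b$, so $x$ is unsettled and has fewer than $A\ell$ observations. We show that each of four cases has probability tending to zero.

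*Case 1: $x=\theta_n$.* One of the last $\lceil A\ell\rceil$ candidates was unsettled. On $\Omega_0$, this has probability $O(\ell m^{-c})$.

*Case 2: $x$ takes part in no late iteration.* The probability that some solution has no late hit is at most $me^{-(n-i_0)/m}$. This tends to zero when $\varepsilon<\tau-1$.

In the remaining cases, the last iteration $i$ in which $x$ takes part is late, and $x$ loses it with $w_i\ge b$.

*Case 3: $\theta_i\in V$.* Then $F_i$ occurs, since $u_i\ge w_i$. Let $E_i\in\mathcal G_i$ be the event that the bound of Lemma 4 holds at $i$ and that the count in Lemma 6, taken through iteration $i$, is within its bound. Whp all the $E_i$ occur. Given $\mathcal F_{i+1}$, the loser is not proposed again before time $n$ with probability $\rho^{n-1-i}$. Up to $o(1)$, the probability of this case is therefore at most

$$\begin{aligned}\sum_{i\text{ late}}\rho^{n-1-i}\,\mathbb E[h_i;F_i\cap E_i]&\le m^\eta\sum_je^{-\chi j/m}\big(Z+me^{-j/m}\big)e^{-(n-j)/m}\\&\le m^\eta\big(Zm^{-\tau\chi}+m^{1-\tau}\big),\end{aligned}$$

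where $j$ runs over the first iterations of the blocks. This tends to zero if $\varepsilon$ is small enough.

*Case 4: $\theta_i\in H$.* Now $x$ is the candidate, and its final estimate is $v_i<u_i$. At most $g\ell^{15}$ iterations have a current hill solution with at most $\ell^{15}$ observations after the update. On $\Omega_0$, the probability that a late one among them has an unsettled candidate is $O(\ell^{15}m^{-c})$.

Whp all hill running means based on more than $\ell^{15}$ observations have error at most $\ell^{-5}$. Since $x$ has the highest estimate at time $n$, it remains to consider

$$u_i-2\ell^{-5}\le v_i<u_i. \tag{10}$$

Given $\mathcal G_i$ and a candidate that will have fewer than $A\ell$ observations, $v_i$ is normal with standard deviation at least $1/(A\ell)$. The standard normal hazard rate is at most $\ell+2$ on $(-\infty,\ell+1]$. Hence, for every real $y$ and $0\le d\le1$,

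$$\Phi(y)-\Phi(y-d)\le\big(e^{d(\ell+2)}-1\big)\Phi(-y)+e^{-\ell^2/2}.$$

Taking $d=2A\ell^{-4}$, we see that the conditional probability of (10) is at most $O(\ell^{-3})$ times that of $\{v_i\ge u_i\}$, plus $e^{-\ell^2/2}$. The event $v_i\ge u_i$ makes the current hill solution lose, and the expected number of such losses is $O(\ell)$. Summing over $i$ gives $O(\ell^{-2})+ne^{-\ell^2/2}\to0$. ∎

### C.5 Proof of Part (b)

Let $f\ge-L$. Split the first $2\lfloor m/8\rfloor$ iterations into consecutive pairs $(i,i+1)$. Throughout these iterations, at least half of the pool is unobserved. Hence, given $\mathcal G_i$, with probability at least $\Phi(-\Delta-1-L)/2$ the candidate is new and its observation exceeds $\Delta+1$.

If this happens and $u_i>\Delta+1$, then $w_i>\Delta+1$. If it happens and $u_i\le\Delta+1$, then the candidate wins. In that case $w_{i+1}>\Delta+1$ provided that its second observation exceeds $\Delta+1$ and the next candidate is new with an observation above $\Delta+1$.

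Each pair thus produces a loser with an estimate above $\Delta+1$ with conditional probability at least $p=\Phi(-\Delta-1-L)^3/4$. By Lemma 1, whp at least $pm/20$ pairs do so. For $\tau<1$ we have $m\rho^n\to\infty$, and Lemma 2 applies. ∎

## APPENDIX D: PROOF OF THEOREM 2

By Theorem 3, it remains to prove failure when

$$\tau(1-e^{-\gamma})<1-\Delta/C. \tag{11}$$

In this case $z=1-\Delta/C>0$, so Lemma 5 is available. We keep the notation of Appendix C. We will find many solutions that are sampled rarely and whose estimates rise above $\Delta$ shortly before time $n$.

**Prescribing the observations.** Put $\kappa=\tau e^{-\gamma}$, and define the continuous nondecreasing function

$$\pi(s)=\begin{cases}-3\varepsilon,&0\le s\le\kappa,\\ 2\Delta-\kappa(2\Delta+3\varepsilon)/s,&s\ge\kappa.\end{cases}$$

Define $s_1<s_2$ by $\pi(s_1)=3\varepsilon$ and $\pi(s_2)=\Delta+2\varepsilon$. As $\varepsilon\to0$, we have $s_1\downarrow\kappa$ and $s_2\to2\kappa$. Put $k_0=\lfloor\kappa\ell\rfloor$ and $k_2=\lfloor s_2\ell\rfloor$. Mark $x\in V$ if

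$$|\bar X_x(k)-\pi(k/\ell)|\le\varepsilon/2\qquad\text{for }1\le k\le k_2 .$$

To bound the marking probability, change the mean of observation $k$ to

$$\mu_k=k\,\pi(k/\ell)-(k-1)\,\pi((k-1)/\ell).$$

Apart from one intermediate value, $\mu_k$ equals $-3\varepsilon$ for $k\le k_0$ and $2\Delta$ afterwards. Under the new law, the marking probability is at least the probability that all running means of a standard normal sequence lie in $[-\varepsilon/2,\varepsilon/2]$. This is a positive constant, by the strong law and the full support of the normal distribution. Under the same law, the log likelihood ratio of the original law to the new one is normal with mean $-\frac12\sum_{k\le k_2}\mu_k^2$ and variance $O(\ell)$. The original marking probability is therefore at least $m^{-a-o(1)}$, where

$$a=\tfrac92\varepsilon^2\kappa+2\Delta^2(s_2-\kappa)\le\gamma\kappa+\eta .$$

**Prescribing the hits.** Let $\delta=2(s_1-\kappa)$ and $n_1=n-\lfloor\delta m\ell\rfloor$. Let $\mathcal S$ be the set of marked solutions with no hits before $i_0$, exactly $k_0$ hits in $[i_0,n_1)$, and exactly $\lfloor\delta\ell\rfloor$ hits in $[n_1,n)$. Remove from $\mathcal S$ the solution $\theta_0$ and all redrawn candidates, of which there are $O(\ell)$ in expectation. Since

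$$\gamma\kappa+\tau-\kappa+\kappa\log(\kappa/\tau)=\tau(1-e^{-\gamma}),$$

Lemma 3 shows that whp

$$|\mathcal S|\ge m^{1-\tau(1-e^{-\gamma})-\eta}. \tag{12}$$

**The solutions in $\mathcal S$ rise above $\Delta$.** Assume the conclusions of Lemma 5, and let $x\in\mathcal S$. This solution takes part only in late iterations, and it is a candidate only when it is hit. Each observation that it receives as the current solution follows a win in the preceding iteration.

The first $k_0+R+1$ running means of $x$ are below $-2\varepsilon$. If $x$ received that many observations before $n_1$, then at least $R+1$ of them would follow a win with an estimate below $-2\varepsilon$, contrary to Lemma 5(b). Hence $x$ has between $k_0$ and $k_0+R$ observations at time $n_1$.

The running means with indices in $[s_1\ell,k_2]$ exceed $2\varepsilon$. If $x$ had at most $k_2$ observations at time $n$, it would enter at least $(s_1-\kappa)\ell-O(1)$ of its hits in $[n_1,n)$ with an estimate above $2\varepsilon$, contrary to Lemma 5(a). Therefore observations $k_2-R,\dots,k_2$ are all taken in $[n_1,n)$. By Lemma 5(a) again, $x$ receives at most $R$ of these as the candidate. Consequently some $i\in[n_1,n)$ satisfies

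$$\theta_i=x,\qquad \Delta+\varepsilon<u_i<\Delta+3\varepsilon .$$

**Some of them are left behind.** Whp, at least $|\mathcal S|$ iterations in $[n_1,n)$ have $u_i$ in this range. On $\Omega_0$, at least half of the pool is settled, and a settled candidate has $v_i\ge-\varepsilon$. Given $\mathcal H_i$, the current solution therefore loses each such iteration with probability at least

$$\tfrac12e^{-(\Delta+4\varepsilon)/T_i}\ge m^{-\Delta/C-\eta}.$$

Every such loss has $w_i>\Delta+\varepsilon$ and $\rho^{n-1-i}\ge m^{-\delta-o(1)}$. By (11), (12), and Lemma 1, for small enough $\varepsilon$ we have whp

$$\sum_{i<n}\rho^{n-1-i}\mathbf 1\{w_i>\Delta+\varepsilon\}\ge m^{1-\Delta/C-\tau(1-e^{-\gamma})-\eta},$$

and the exponent is positive. Lemma 2 shows that the algorithm fails. ∎
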